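# Beyond Y structures: which DAGs are certified by their score in the presence of hidden variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When some variables are hidden, the highest scoring directed acyclic graph (DAG) over the measured variables may display dependencies that do not exist. Mani, Spirtes and Cooper proved that the four-variable Y structure is safe from this error. In the large sample limit it has the highest score exactly when it is a perfect map, and its last arc is then an unconfounded cause. This paper determines all DAGs, on any number of variables, that are safe in the same sense. They are the DAGs whose equivalence class avoids two kinds of triangle. Under selection bias exactly one more configuration must be excluded. Both conditions can be checked in polynomial time, and the guarantee also covers the output of greedy search. For an arbitrary highest scoring DAG, we characterize the arcs that must be direct and unconfounded. In contrast, it is coNP-hard to decide whether a Y substructure of such a DAG implies any causal relation between the ends of its last arc.

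## 1 Introduction

DAGs over measured variables are easy to score, and models with hidden variables are not. It is therefore useful to know when the result of an ordinary DAG search can be trusted without assuming that all common causes are measured.

Mani, Spirtes and Cooper (2006) found one such case, the Y structure $W_1\to X\leftarrow W_2$, $X\to Z$. Their main theorem has two parts. First, the Y structure asymptotically beats all other DAGs on its four variables if and only if those variables have exactly its independence relations. Second, $X$ is then an unconfounded cause of $Z$. They left the Near-Y structure and structures with measured confounders to future work.

Later work has given partial extensions. Mooij and Cremers (2015) studied a weaker four-variable independence pattern, and Versteeg et al. (2022) proved Y patterns sound under selection bias and cycles. Chickering and Meek (2002) proved that Greedy Equivalence Search (GES) finds an inclusion-optimal DAG despite hidden and selection variables, and gave four-variable examples in which that DAG is not a perfect map. Peña (2007) showed how to read dependencies from minimal independence maps that are polytrees. The closest work is that of Claassen and Heskes (2012). They gave rules for reading dependencies and causal statements from a DAG with the fewest parameters, and checked by enumeration that their causal rules are sound and complete up to five variables.

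For larger problems, the output of a DAG search is usually corrected by independence tests (Ogarrio et al., 2016), or heuristically treated as a perfect map (Ramsey et al., 2025). Ghosh et al. (2026) describe how a single Gaussian confounder can mislead the posterior. To our knowledge, no characterization of the outputs that need no correction has been given.

We extend both parts of the Y structure theorem to any number of variables, with conditions that are necessary as well as sufficient.

1. We classify the DAGs for which winning implies being a perfect map, without selection bias (Theorem 1) and with it (Theorem 2).
2. For every DAG, we characterize the arcs that must be direct and unconfounded when the DAG wins (Theorem 3).
3. We show that the corresponding question for ancestral relations is coNP-hard (Theorem 4). Unless P = NP, no polynomial-time rules can extend the completeness found by Claassen and Heskes to all sizes.

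Section 2 gives the background, and Section 3 defines the relevant structures. Section 4 contains the theorems and proofs. Appendix A gives the polynomial-time test, and Appendix B states the properties of the score that we use.

## 2 Background

The measured variables form a set $\mathbf O$. Each has finitely many states, and at least two. Sets of vertices are written in bold. We write $\mathrm{pa}(v)$ for the parents of $v$, $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ for its family, and $\mathrm{an}(\cdot)$ for ancestors. Every vertex is its own ancestor. A subscript names the graph when necessary.

### 2.1 Independence equivalence

Let $I(G)$ be the set of d-separation statements of a DAG $G$. Its *class* $[G]$ consists of the DAGs $H$ with $I(H)=I(G)$. A *V structure* is a configuration $a\to c\leftarrow b$ with $a,b$ nonadjacent. An arc is *compelled* if it occurs in every member of $[G]$, and *reversible* otherwise. Let $\mathrm{cp}(v)$ be the set of compelled parents of $v$.

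An orientation of an undirected graph is *perfect* if it has no directed cycle and no V structure. A graph has a perfect orientation if and only if it is chordal. Any complete set, in any order, can then be made to come first. We also use the following facts.

**(E1)** DAGs are equivalent if and only if they have the same adjacencies and V structures (Verma & Pearl, 1991). An arc $u\to v$ is *covered* if $\mathrm{fa}(u)=\mathrm{pa}(v)$. Reversing a covered arc preserves the class, and any two members are linked by such reversals (Chickering, 1995).

**(E2)** The reversible edges form chordal connected components. The members of $[G]$ are obtained by choosing a perfect orientation of each component independently. Vertices of one component have the same compelled parents. A cycle that follows reversible edges in either direction and compelled arcs forwards contains no compelled arc (Andersson et al., 1997).

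**(E3)** Let $v_1,\dots,v_n$ be a topological order of $G$, and put $\mathbf V_k=\{v_1,\dots,v_k\}$. The statements
$$\sigma_k=\langle v_k,\ \mathbf V_{k-1}\setminus \mathrm{pa}(v_k)\mid \mathrm{pa}(v_k)\rangle$$
generate $I(G)$ under the semigraphoid rules (Verma & Pearl, 1988). Both d-separation and m-separation obey these rules.

### 2.2 Mixed graphs

An *acyclic directed mixed graph* (ADMG) $M$ has directed and bidirected edges and no directed cycle. A pair of vertices may carry an edge of each kind. Vertices joined by $\leftrightarrow$ are *siblings*. A *district* is a connected component of the bidirected part, possibly a single vertex. A set is *ancestral* if it contains the parents of its members.

For ancestral $\mathbf A$, the *augmented graph* $M^{\mathbf A}$ is the undirected graph on $\mathbf A$ obtained by making $\mathbf D\cup\mathrm{pa}(\mathbf D)$ complete for each district $\mathbf D$ of the induced subgraph $M[\mathbf A]$. The set $I(M)$ of m-separation statements is described as follows (Richardson, 2003).

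**(M)** $\langle\mathbf X,\mathbf Y\mid\mathbf Z\rangle\in I(M)$ if and only if $\mathbf Z$ separates $\mathbf X$ from $\mathbf Y$ in $M^{\mathbf A}$, where $\mathbf A$ is the smallest ancestral set containing $\mathbf X\cup\mathbf Y\cup\mathbf Z$.

Since $M^{\mathbf A}$ grows with $\mathbf A$, separation for any larger ancestral set is sufficient. For DAGs, (M) is the moral graph criterion.

To handle selection we also allow an undirected graph $\Gamma$ on a set $\mathbf N$ of vertices that have no parents or siblings. Ancestral sets are then required to contain $\mathbf N$, and $M^{\mathbf A}$ also contains the edges of $\Gamma$. With these conventions, (M) defines $I(M)$. For ancestral graphs this agrees with the augmentation criterion of Richardson and Spirtes (2002), because the components of $\Gamma$ omitted by their criterion are disconnected from the rest of $M^{\mathbf A}$.

### 2.3 The Markov and Faithfulness conditions

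**Context 1.** A causal Bayesian network $B$ contains $\mathbf O$ and any number of hidden variables. The data are independent samples from its marginal $P$ on $\mathbf O$, which is strictly positive. The set $I(P)$ of conditional independencies of $P$ equals the set of d-separations of $B$ among $\mathbf O$.

The last assumption is the marginal Markov and Faithfulness condition of Mani et al. The *latent projection* of $B$ is an ADMG $M$ on $\mathbf O$. It has $a\to b$ when $B$ has a directed path from $a$ to $b$ with hidden interior. It has $a\leftrightarrow b$ when a hidden variable has such paths to both. Then $I(P)=I(M)$ (Richardson et al., 2023).

**Context 2.** As in Context 1, but $P$ may also be conditioned on fixed values of some unmeasured selection variables. These are added to the conditioning set of each d-separation.

In Context 2, $I(P)=I(M)$ for an ancestral graph $M$, which may have undirected edges (Richardson & Spirtes, 2002).

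For any DAG and any state counts, almost all parameters are faithful (Meek, 1995b). Replacing each bidirected edge by a binary hidden common parent therefore realizes any ADMG in Context 1, with any prescribed state counts. Generic parameters also satisfy Context 2. Indeed, each required dependence is the nonvanishing of a polynomial in the parameters. By Meek's theorem this polynomial is nonzero for some value of the selection variables, and hence, by relabeling states, for the selected value.

### 2.4 Optimal and winning DAGs

**Definition 1.** A DAG $G$ on $\mathbf O$ *represents* $P$ if $I(G)\subseteq I(P)$. It is a *perfect map* if equality holds. A DAG $G$ that represents $P$

- is *optimal* (inclusion-optimal) if no DAG $H$ satisfies $I(G)\subsetneq I(H)\subseteq I(P)$;
- *wins* if every DAG outside $[G]$ that represents $P$ has more parameters.

A perfect map wins, and its class is the only optimal class. A representing DAG with the fewest parameters is optimal. In the large sample limit the highest scoring DAG is optimal, and so is the output of GES (Appendix B). Since optimality depends only on $I(P)=I(M)$, we also say that $G$ is optimal for $M$.

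## 3 Weak triangles, root diamonds and Y arcs

### 3.1 Weak triangles

**Definition 2 (Weak triangle).** Let $a\to b\to c$ be a path in a DAG with $\mathrm{fa}(b)\subseteq\mathrm{pa}(c)$, so that $a\to c$ is also present. The triangle $(a,b,c)$ is *weak* if it has at least one of the following types.

- **Type 1.** $\mathrm{fa}(b)\ne\mathrm{pa}(c)$, and no child of $b$ other than $c$ is an ancestor of $c$.
- **Type 2.** $a$ has no parent, $b$ has a parent other than $a$, and no child of $a$ other than $b$ and $c$ is an ancestor of $c$.

In type 1, the arc $a\to c$ may be an artifact of $a\to b\leftrightarrow c$. In type 2, the arc $b\to c$ may be an artifact of $b\leftrightarrow a\leftrightarrow c$. The smallest instance of type 1 is the w-structure example of Chickering and Meek (2002). The conditions are related to those of Zhang and Spirtes (2005) for changing a directed edge into a bidirected one.

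### 3.2 Root diamonds

**Definition 3 (Root diamond).** A *root diamond* of $G$ is a set of four vertices without compelled parents in which exactly five of the six pairs are adjacent.

The smallest instance is the selection four-cycle example of Chickering and Meek (2002).

### 3.3 Y arcs

**Definition 4 (Y arc).** An arc $X\to Z$ of $G$ is a *Y arc* if

1. every arc into or out of $Z$ is compelled; and
2. every $u\in\mathrm{cp}(Z)$ with $u=X$ or $X\in\mathrm{cp}(u)$ has a compelled parent outside $\mathrm{cp}(Z)$.

The last arc of the Y structure is a Y arc. The case $u=X$ resembles the visibility condition of Zhang (2008), but it is not enough by itself. Consider
$$W_1\to X\leftarrow W_2,\qquad X\to U,\qquad \mathrm{pa}(Z)=\{X,U,W_3\}.$$
Here $W_1,W_2,X,Z$ induce a Y structure, but $(X,U,Z)$ has type 1. The construction in Lemma 5 makes this DAG win although $X$ and $Z$ are independent.

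## 4 Classification theorems

### 4.1 Order DAGs

Let $M$ be an ADMG, and let $\pi$ be a topological order of its directed part. Let $\mathbf D_\pi(v)$ be the district of $v$ in the subgraph induced by $v$ and its predecessors.

**Definition 5 (Order DAG).** The DAG $H_\pi$ is given by
$$\mathrm{fa}_{H_\pi}(v)=\mathbf D_\pi(v)\cup\mathrm{pa}_M(\mathbf D_\pi(v)).$$

These families come from the ordered local Markov property of Richardson (2003). Every arc of $M$ is in $H_\pi$, and siblings in $M$ are adjacent in $H_\pi$.

**Lemma 1.**

(a) *If $u\in\mathbf D_\pi(v)\setminus\{v\}$, then $\mathrm{fa}_{H_\pi}(u)\subseteq\mathrm{pa}_{H_\pi}(v)$.*

(b) *If $\mathbf A$ is an initial segment of $\pi$, then $H_\pi^{\mathbf A}=M^{\mathbf A}$.*

(c) *$I(M)=\bigcup_\pi I(H_\pi)$.*

*Proof.* (a) We have $\mathbf D_\pi(u)\subseteq\mathbf D_\pi(v)$, and the whole family of $u$ precedes $v$.

(b) Each district of $M[\mathbf A]$ equals $\mathbf D_\pi(v)$ for its last vertex $v$. Each $\mathbf D_\pi(v)$ with $v\in\mathbf A$ is contained in such a district.

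(c) If $\mathbf A$ is the initial segment ending at $v$, the neighbors of $v$ in $M^{\mathbf A}$ are its parents in $H_\pi$. So (M) and (E3) give $I(H_\pi)\subseteq I(M)$. Conversely, given a statement in $I(M)$, choose $\pi$ to begin with the ancestors of its variables, and apply (b) and (M). □

A version of the next lemma is asserted in a proof sketch of Claassen and Heskes (2012, Lemma 5). We include a proof of the form we need.

**Lemma 2.** *If $G$ is optimal for an ADMG $M$, then $H_\pi\in[G]$ for some $\pi$. Consequently, a DAG $G$ wins if some $H_\pi$ lies in $[G]$ and every $H_\pi$ outside $[G]$ has more parameters than $G$.*

*Proof.* Take $\mathbf V_k$ and $\sigma_k$ from (E3) for $G$. The ancestral sets $\mathbf A_k=\mathrm{an}_M(\mathbf V_k)$ are nested, so some $\pi$ has all of them as initial segments. By (M), $\sigma_k$ is a separation in $M^{\mathbf A_k}=H_\pi^{\mathbf A_k}$. Hence $I(G)\subseteq I(H_\pi)\subseteq I(M)$, and optimality gives $H_\pi\in[G]$. For the second claim, apply the first to any representing DAG with the fewest parameters. □

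### 4.2 Hidden variables

Fix a DAG $G$ that is optimal for an ADMG $M$. Call a topological order $\pi$ of $M$ *good* if $H_\pi\in[G]$. We move between good orders by local changes, as in permutation-based search (Solus et al., 2021).

**Lemma 3.** *Let $\pi$ be good, and put $H=H_\pi$. Suppose $y$ immediately precedes $z$ and $y\notin\mathrm{pa}_M(z)$. Then either exchanging $y$ and $z$ gives a good order, or $y\in\mathbf D_\pi(z)$ and $\mathrm{fa}_H(y)\subsetneq\mathrm{pa}_H(z)$.*

*Proof.* The exchanged order is topological. Let $H'$ be its order DAG. Only the families of $y$ and $z$ can change, and they do not change if $y\notin\mathbf D_\pi(z)$.

By Lemma 1(a), it remains to treat the case $y\in\mathbf D_\pi(z)$ and $\mathrm{fa}_H(y)=\mathrm{pa}_H(z)$. Then
$$\mathrm{fa}_{H'}(y)=\mathrm{fa}_H(z),\qquad \mathrm{fa}_{H'}(z)\subseteq\mathrm{fa}_H(z)\setminus\{y\}.$$
So $H'$ is a subgraph of the DAG obtained from $H$ by reversing the covered arc $y\to z$. Hence $I(G)\subseteq I(H')\subseteq I(M)$, and $H'\in[G]$ by optimality. □

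**Lemma 4.** *If $G$ is optimal for an ADMG $M$ and no member of $[G]$ has a weak triangle, then $I(G)=I(M)$.*

*Proof.* Let $\sigma\in I(M)$, and let $\mathbf A$ be the set of $M$-ancestors of its variables. We show that $\sigma\in I(G)$.

*Step 1: moving $\mathbf A$ towards the front.* We construct a good order consisting of three blocks $(\mathbf S,\mathbf A,\mathbf R)$ such that:

(i) no edge of $M$ joins two vertices of $\mathbf S$;

(ii) each $s\in\mathbf S$ has a sibling in $\mathbf A$, and if $b(s)$ is the first one, then $s\to b(s)$ belongs to a V structure of $G$.

We maintain a good order $\pi=(\mathbf S,\mathbf A',\mathbf R)$ with $\mathbf A'\subseteq\mathbf A$ and $\mathbf S\cap\mathbf A=\emptyset$ that satisfies (i) and (ii). Lemma 2 provides one with $\mathbf S=\mathbf A'=\emptyset$. No move below changes the relative order of the vertices of $\mathbf A$.

Let $z$ be the first vertex of $\mathbf A$ in $\mathbf R$. If $z$ is first in $\mathbf R$, transfer it to $\mathbf A'$. Otherwise let $y$ be its immediate predecessor. Since $y\notin\mathbf A$, it is not an $M$-parent of $z$. Exchange $y$ and $z$ if the result is good.

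If it is not, Lemma 3 gives $y\in\mathbf D_\pi(z)$ and $\mathrm{fa}(y)\subsetneq\mathrm{pa}(z)$ in $H_\pi$. All other children of $y$ come after $z$. Any parent $a$ of $y$ would therefore give a type 1 triangle $(a,y,z)$. So $y$ has no parent in $H_\pi$, and no edge of $M$ joins $y$ to an earlier vertex.

In this case, move $y$ to the very front and add it to $\mathbf S$. The order remains topological, $H_\pi$ is unchanged, and (i) is preserved. Before the move, $y$ lay in $\mathbf D_\pi(z)$ and had no earlier sibling, so $z$ is its first sibling. Any $w\in\mathrm{pa}(z)\setminus\{y\}$ preceded $y$ and is thus not adjacent to $y$ in $H_\pi$. Such a $w$ exists, so $y\to z\leftarrow w$ is a V structure. By (E1), (ii) holds.

Each move either enlarges $\mathbf A'$ or reduces the number of vertices of $\mathbf R$ before $z$. The process therefore ends with $\mathbf A'=\mathbf A$. Let $\pi$ be the final order, and put $H=H_\pi$ and $\mathbf A^*=\mathbf S\cup\mathbf A$.

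*Step 2: each $s\in\mathbf S$ has only one sibling in $\mathbf A^*$.* By (i), $s$ has no parent in $H$. It has no $M$-child in $\mathbf A^*$, by (i) and because $\mathbf A$ is ancestral. Its $H$-children in $\mathbf A^*$ are therefore exactly the vertices $v\in\mathbf A$ with $s\in\mathbf D_\pi(v)$. They include all its siblings in $\mathbf A$, and the first of them is $b=b(s)$.

Suppose there is a second such child, $c$. Then $b\in\mathbf D_\pi(c)$, so $\mathrm{fa}_H(b)\subseteq\mathrm{pa}_H(c)$. By (ii), $b$ has a parent other than $s$. All remaining children of $s$ come after $c$. Thus $(s,b,c)$ has type 2, a contradiction.

*Step 3: adding $\mathbf S$ preserves the separation.* By Step 2, $M[\mathbf A^*]$ arises from $M[\mathbf A]$ by attaching each vertex of $\mathbf S$ with a single bidirected edge. No districts merge, and no district gains a parent. So $M^{\mathbf A^*}$ induces $M^{\mathbf A}$ on $\mathbf A$. The vertices attached to a district $\mathbf D$ are adjacent only to one another and to $\mathbf D\cup\mathrm{pa}_M(\mathbf D)$, which is complete in $M^{\mathbf A}$.

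Consequently, deleting the vertices of $\mathbf S$ from a path of $M^{\mathbf A^*}$ with ends in $\mathbf A$ leaves a path of $M^{\mathbf A}$. Since $\sigma$ is a separation in $M^{\mathbf A}$, it is a separation in $M^{\mathbf A^*}=H^{\mathbf A^*}$. Hence $\sigma\in I(H)=I(G)$. □

For the converse we break ties by unequal state counts, as in the examples of Chickering and Meek (2002).

**Lemma 5.** *If some $H\in[G]$ has a weak triangle $(a,b,c)$, there is a network in Context 1 for which $G$ wins and is not a perfect map. It has at most two hidden variables, and every variable has two or three states.*

*Proof. Type 1.* Form $M$ from $H$ by deleting $a\to c$ and replacing $b\to c$ with $b\leftrightarrow c$. Neither of $b,c$ is an $M$-ancestor of the other, so either can come first.

If $b$ comes first, the order DAG is $H$. If $c$ comes first, it is the DAG $H'$ that differs from $H$ only in
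$$\mathrm{fa}_{H'}(c)=\mathrm{fa}_H(c)\setminus\{a,b\},\qquad \mathrm{fa}_{H'}(b)=\mathrm{fa}_H(c).$$
In $H'$ the vertices $a,c$ are nonadjacent. By Lemma 1(c) some set separates them in $M$, so $G$ is not a perfect map.

Give three states to one vertex of $\mathrm{pa}_H(c)\setminus\mathrm{fa}_H(b)$, and two states to all other vertices. Put $p=|\mathrm{pa}_H(c)|$ and $q=|\mathrm{pa}_H(b)|\le p-2$. The tables of $b$ and $c$ together have $2^q+3\cdot2^{p-1}$ parameters in $H$, and $3\cdot2^{p-3}+3\cdot2^{p-1}$ in $H'$. The first number is smaller, so $G$ wins by Lemma 2.

*Type 2 but not type 1.* Form $M$ by deleting $b\to c$ and replacing $a\to b$ and $a\to c$ with bidirected edges. Then $a$ is not an $M$-ancestor of $b$ or $c$.

Give two states to $b$ and $c$, and three to all other measured variables. Let $q$ and $r$ be the numbers of joint states of $\mathrm{pa}_H(b)\setminus\{a\}$ and $\mathrm{pa}_H(c)\setminus\{a,b\}$. The first set is nonempty and contained in the second, so $r\ge q\ge3$. The order DAG depends only on the relative order of $a,b,c$. All three orders in the following table occur.

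| Order | Parameters at $a$ | At $b$ | At $c$ |
|---|---|---|---|
| $a,b,c$ | $2$ | $3q$ | $6r$ |
| $b,a,c$ | $4q$ | $q$ | $6r$ |
| $b,c,a$ | $8r$ | $q$ | $r$ |

The first row gives $H$. The other totals exceed its total by $2q-2>0$ and $3r-2q-2>0$. In the last row $b,c$ are nonadjacent, so $G$ is not a perfect map.

Suppose $c$ can precede $b$. Then no $H$-child of $b$ other than $c$ is an ancestor of $c$. Since the triangle does not have type 1, $b\to c$ is covered, and $b,c$ have the same $M$-parents. The three remaining orders therefore repeat the table with $b,c$ exchanged. The order $a,c,b$ gives $H$ with a covered arc reversed. By Lemma 2, $G$ wins. □

**Theorem 1.** *For a DAG $G$ on any number of variables, the following are equivalent.*

(a) *No member of $[G]$ has a weak triangle.*

(b) *For all state counts and all $B$ in Context 1, $G$ is optimal if and only if it is a perfect map.*

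(c) *For all state counts and all $B$ in Context 1, $G$ wins if and only if it is a perfect map.*

*When these conditions hold, the probability that the DAG with the highest BDe score lies in $[G]$ tends to 1 if $G$ is a perfect map, and to 0 otherwise. The same is true of the output of GES.*

*Proof.* Perfect maps win, and winners are optimal. Hence Lemma 4 gives (a) ⇒ (b) ⇒ (c). Lemma 5 gives (c) ⇒ (a). The limits follow from (b) and Appendix B. □

Condition (a) holds for all triangle-free DAGs, including the Y structure. It holds for the Near-Y structure, obtained by adding $W_1\to Z$. That DAG is alone in its class, and its only triangle has $\mathrm{fa}(X)\not\subseteq\mathrm{pa}(Z)$.

On four labeled variables, (a) holds for 155 of the 185 classes. To see this, let $w$ be the vertex outside a weak triangle. In type 1, $w$ is a parent of $c$ and is not adjacent to $b$. There are 12 such classes with $w$ adjacent to $a$, and 12 without. In type 2, $w$ is a parent of $b$ and $c$ and is not adjacent to $a$, which gives 6 classes.

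### 4.3 Selection bias

**Lemma 6.** *If the undirected part $\Gamma$ of a mixed graph $M$ is chordal, replacing it by a perfect orientation gives an ADMG $M'$ with $I(M')=I(M)$.*

*Proof.* The two graphs have the same augmented graph on every ancestral set containing $\mathbf N$. Given a statement, start with the $M'$-ancestors of its variables and add the missing vertices of $\mathbf N$ in topological order. Each addition joins one new vertex to its parents, which are already pairwise adjacent. This changes no separation among the earlier vertices. The final set is the one that (M) prescribes for $M$. □

**Lemma 7.** *Let $G$ be optimal for a mixed graph $M$ with undirected part $\Gamma$ on $\mathbf N$. One can choose parent sets for the vertices outside $\mathbf N$ with the following properties. For a chordal graph $\Delta\supseteq\Gamma$ on $\mathbf N$, let $H(\Delta)$ consist of these parent sets and a perfect orientation of $\Delta$. Then:*

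(a) *$H(\Delta)$ is a DAG with $I(H(\Delta))\subseteq I(M)$.*

(b) *$H(\Delta)\in[G]$ for some inclusion-minimal chordal $\Delta\supseteq\Gamma$.*

*If $M$ has no bidirected edges, the chosen parent sets are those of $M$.*

*Proof.* Take $\mathbf V_k$ and $\sigma_k$ from (E3) for $G$, and put $\mathbf A_k=\mathbf N\cup\mathrm{an}_M(\mathbf V_k)$. Choose a topological order of $M$ that has $\mathbf N$ and every $\mathbf A_k$ as initial segments. Outside $\mathbf N$, use the parent sets of Definition 5.

Let $M_\Delta$ be $M$ with $\Gamma$ replaced by $\Delta$. After reordering $\mathbf N$, $H(\Delta)$ is an order DAG of the oriented version of $M_\Delta$. Lemmas 1 and 6 give $I(H(\Delta))\subseteq I(M_\Delta)\subseteq I(M)$, which is (a).

For (b), join two vertices in $\Delta$ if $\Gamma$ has a path between them whose interior vertices come after both in the order of $G$. Then $\Delta\supseteq\Gamma$. Any two earlier neighbors of a vertex are adjacent, by concatenating paths, so $\Delta$ is chordal.

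Suppose $\sigma_k$ is not a separation in $M_\Delta^{\mathbf A_k}$. Then some path joins $v_k$ to $\mathbf V_{k-1}\setminus\mathrm{pa}_G(v_k)$ with interior outside $\mathbf V_k$. Every edge of this path has an end outside $\mathbf V_{k-1}$. Each of its $\Delta$-edges can therefore be replaced by a $\Gamma$-path with interior outside $\mathbf V_k$. This contradicts $\sigma_k\in I(M)$.

By Lemma 1(b) and (E3), it follows that $I(G)\subseteq I(H(\Delta))$. Optimality gives $H(\Delta)\in[G]$. If $\Gamma\subseteq\Delta'\subsetneq\Delta$ with $\Delta'$ chordal, then Lemma 6 and (M) give $I(H(\Delta))\subseteq I(H(\Delta'))$. The inclusion is strict because the adjacencies differ. Together with (a), this contradicts optimality. □

**Theorem 2.** *Theorem 1 holds with Context 2 in place of Context 1 if (a) is replaced by the following condition: no member of $[G]$ has a weak triangle, and $G$ has no root diamond.*

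*Proof. Sufficiency.* Let $G$ be optimal for $M$, and take $\Delta$ from Lemma 7(b). Suppose $\Delta$ has an edge $e$ outside $\Gamma$. By minimality, $\Delta-e$ has a chordless cycle of length at least four. In the chordal graph $\Delta$ this cycle has $e$ as its only chord, so its length is four. Every vertex of $\mathbf N$ comes first in some perfect orientation of $\Delta$, so none has a compelled parent. The four vertices thus form a root diamond, a contradiction. Hence $\Gamma=\Delta$ is chordal, and Lemmas 6 and 4 give $I(G)=I(M)$.

*Necessity.* Lemma 5 handles weak triangles. Suppose $\{a,b,c,d\}$ is a root diamond with $c,d$ nonadjacent. Let $\mathbf N$ be the set of vertices without compelled parents. By (E2), $\mathbf N$ is ancestral in $G$, and $G[\mathbf N]$ is a perfect orientation of a chordal graph $\Delta$. Put $\Gamma=\Delta-ab$.

Form $B$ from $G$ by deleting the arcs inside $\mathbf N$ and giving the ends of each edge of $\Gamma$ a common binary selection child. Choose generic parameters. By moralization, $I(P)=I(M)$, where $M$ consists of $\Gamma$ and the remaining arcs of $G$. The set $\mathbf N\setminus\{a,b\}$ separates $a$ from $b$, so $G$ is not a perfect map.

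By Lemma 7, $G=H(\Delta)$ represents $P$, and every optimal DAG is equivalent to $H(\Delta')$ for some chordal $\Delta'\supseteq\Gamma$. Give two states to $a,b$ and three to all other measured variables. Write $r_v$ for the number of states of $v$. Expanding (1) in Appendix B shows that the number of parameters of $H(\Delta')$ on $\mathbf N$ is the total weight of the nonempty complete sets of $\Delta'$, where $\mathbf K$ has weight $\prod_{v\in\mathbf K}(r_v-1)$.

If $ab\in\Delta'$, then $\Delta'\supseteq\Delta$, and $\Delta'$ costs more unless it equals $\Delta$. Suppose $ab\notin\Delta'$. Let $\mathbf C$ be the set of common neighbors of $a,b$ in $\Delta$, and put $k=|\mathbf C|$. Chordality forces $\mathbf C$ to be complete in $\Delta'$.

- A set that is complete in $\Delta$ but not in $\Delta'$ has the form $\{a,b\}\cup\mathbf K$, where $\mathbf K\subseteq\mathbf C$ does not contain both $c$ and $d$. These sets weigh at most $5\cdot3^{k-2}$ in total.
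- The sets $\mathbf K$, $\mathbf K\cup\{a\}$ and $\mathbf K\cup\{b\}$ with $\{c,d\}\subseteq\mathbf K\subseteq\mathbf C$ are complete in $\Delta'$ but not in $\Delta$. They weigh $12\cdot3^{k-2}$ in total.

So $\Delta'$ again costs more, and $G$ wins. □

### 4.4 Causal conclusions

We return to Context 1, with $M$ the latent projection of $B$. The DAG $G$ is now arbitrary and may have weak triangles.

**Theorem 3.** *For an arc $X\to Z$ of $G$, the following are equivalent.*

(a) *It is a Y arc.*

(b) *Whenever $G$ is optimal, $M$ contains $X\to Z$ and does not contain $X\leftrightarrow Z$.*

(c) *The same holds whenever $G$ wins.*

*Moreover, if $X\to Z$ is a Y arc and $G$ is optimal, deleting this arc from $M$ leaves $X$ and $Z$ m-separated given $\mathrm{pa}_G(Z)\setminus\{X\}$.*

*Proof.* (a) ⇒ (b). Take $H=H_\pi\in[G]$, so that $\mathrm{pa}_H(Z)=\mathrm{cp}(Z)$. Suppose some $u\in\mathbf D_\pi(Z)\setminus\{Z\}$ has $X\in\mathrm{fa}_M(u)$. Lemma 1(a) gives $X\in\mathrm{fa}_H(u)\subseteq\mathrm{cp}(Z)$. If $u=X$ or $X\to u$ is compelled, this contradicts Definition 4. If $X\to u$ is reversible, then $\mathrm{cp}(X)=\mathrm{cp}(u)\subseteq\mathrm{cp}(Z)$, again a contradiction.

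Thus $X\notin\mathbf D_\pi(Z)$, and $X$ has no $M$-child in $\mathbf D_\pi(Z)\setminus\{Z\}$. Since $X\in\mathrm{pa}_H(Z)$, $M$ contains $X\to Z$ and not $X\leftrightarrow Z$. Deleting that arc from $M$ removes exactly $X$ from the parents of $Z$ in the order DAG. Lemma 1(c) then gives the last assertion of the theorem.

(b) ⇒ (c). Winners are optimal.

(c) ⇒ (a). Suppose (a) fails. If some member of $[G]$ lacks $X\to Z$, use that member as $M$. Otherwise $X\in\mathrm{cp}(Z)$, and we claim that there are a member $H$ and a vertex $u$ with
$$X\in\mathrm{fa}_H(u)\subseteq\mathrm{pa}_H(Z).$$
If $Z$ has a reversible edge to a vertex $u$, orient their component beginning with $u,Z$. If it has none, take $u$ violating condition 2 of Definition 4 and orient its component beginning with $u$. In both cases (E2) gives the claim.

Form $M$ from $H$ by adding $u\leftrightarrow Z$ and, if $u\ne X$, deleting $X\to Z$. The arc $u\to Z$ remains, so $u$ precedes $Z$ in every order, and every order DAG equals $H$. By Lemma 1(c), $G$ is a perfect map, so it wins. But $M$ either contains $X\leftrightarrow Z$ or lacks $X\to Z$. □

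Applied to the Y structure, Theorems 1 and 3 give the two parts of the main theorem of Mani et al. Applied to the Near-Y structure, they show that $X$ causes $Z$ and that conditioning on $W_1$ blocks every other path between them.

Theorem 3 concerns direct causes. To study the weaker conclusion that $X$ is an ancestor of $Z$, we use the NP-complete problem Set Splitting (Garey & Johnson, 1979). An instance consists of sets $S_1,\dots,S_m$ with union $\{1,\dots,n\}$. A *splitting* colors the elements with colors 1 and 2 so that every $S_j$ contains both colors.

**Theorem 4.** *From an instance of Set Splitting one can construct in polynomial time a DAG $G$, in which $W_1,W_2,X,Z$ induce a Y structure, with the following properties.*

(a) *If there is no splitting, then whenever $G$ is optimal, $X$ is an ancestor of $Z$ in $B$, and no subset of the other measured variables makes them independent.*

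(b) *If there is a splitting, there is a binary network $B$ for which $G$ wins, $X$ is not an ancestor of $Z$, and $X$ and $Z$ are independent.*

*Hence it is coNP-hard to decide whether $X$ is an ancestor of $Z$ in every network for which $G$ wins. The same holds with "is optimal" in place of "wins".*

*Proof.* Put $\ell=m+n+1$. A *private parent* of a vertex is a new parentless vertex with no other child. Define $G$ as follows, for $j\le m$, $i\le n$ and $k\in\{1,2\}$.

| Vertex | Parents |
|---|---|
| $W_1,W_2$ | none |
| $X$ | $W_1,W_2$ |
| $U$ | $X$ |
| $C_j$ | $U$ |
| $E_i$ | all $C_j$ with $i\in S_j$ |
| $F_{ik}$ | $E_i$ |
| $T_k$ | all $C_j$, all $E_i$, $F_{1k},\dots,F_{nk}$, and $\ell$ private parents |
| $Z$ | $X,U,T_1,T_2$, and $\ell$ private parents |

No arc is covered, so $G$ is alone in its class.

(a) By Lemma 2, $G=H_\pi$ for some $\pi$. If an arc $v\to w$ of $G$ is absent from $M$, then Definition 5 and Lemma 1(a) give a vertex $d\in\mathbf D_\pi(w)\setminus\{w\}$ with
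$$v\in\mathrm{fa}_G(d)\subseteq\mathrm{pa}_G(w).$$
From the table, no such $d$ exists for $X\to U$, $U\to C_j$ or $T_k\to Z$, so these arcs are in $M$. For $C_j\to T_k$, the only candidates are the $E_i$ with $i\in S_j$. For $X\to Z$, the only candidate is $U$.

Suppose all arcs $C_j\to T_k$ are absent from $M$. Then each $\mathbf D_\pi(T_k)$ contains, for every $j$, some $E_i$ with $i\in S_j$. The two districts are disjoint, since otherwise $T_1$ and $T_2$ would be adjacent in $H_\pi$. Give $i$ the color $k$ when $E_i\in\mathbf D_\pi(T_k)$, and color the remaining elements arbitrarily. This is a splitting, a contradiction. So $M$ contains a path $X\to U\to C_j\to T_k\to Z$.

If $M$ contains $X\to Z$, no set separates $X$ from $Z$. Otherwise $U\in\mathbf D_\pi(Z)$. The only $G$-neighbors of $U$ in $\mathrm{fa}_G(Z)$ are $X$ and $Z$, and Lemma 1(a) excludes $X$ from $\mathbf D_\pi(Z)$. So $M$ contains $U\leftrightarrow Z$. Every ancestral set containing $Z$ contains $U$, and therefore $X$ and $Z$ are adjacent in its augmented graph.

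(b) Form $M$ from $G$ as follows. Delete $X\to Z$, $U\to Z$, and all arcs into $T_1,T_2$ except those from private parents. Add $U\leftrightarrow Z$, all edges $F_{ik}\leftrightarrow T_k$, and $E_i\leftrightarrow T_k$ whenever $i$ has color $k$. The sets $\mathrm{an}_M(X)$ and $\mathrm{an}_M(Z)$ are disjoint, and no edge joins them. So $X$ is independent of $Z$ and is not its ancestor.

The nontrivial districts are three stars, with centers $T_1$, $T_2$ and $Z$. Because the coloring is a splitting, each star $\mathbf D$ with center $t$ satisfies $\mathbf D\cup\mathrm{pa}_M(\mathbf D)=\mathrm{fa}_G(t)$. Every vertex other than a center has the same parents in $M$ and $G$. Hence $H_\pi=G$ whenever each center follows all its leaves, as it does in a topological order of $G$.

Let all variables be binary. In any order, the last vertex of a star has family $\mathrm{fa}_G(t)$, so it contributes as many parameters as $t$ does in $G$. If $t$ is not last, it contributes at least $2^\ell$ further parameters. In $G$, the leaves of that star together contribute at most $2n\cdot2^m<2^\ell$. Every order DAG other than $G$ therefore has more parameters, and $G$ wins by Lemma 2. □

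## 5 Discussion

The guarantee for the Y structure is one case of a criterion that can be checked after a search, from its output alone. If the class of an optimal DAG has no weak triangle, the DAG has exactly the independence relations of the measured variables, however many variables are hidden. Its partial ancestral graph is then the true one. If there is no root diamond either, this remains so under selection bias. Every other class can win while containing a false adjacency. Without selection bias, the Y arcs of such a class still have a causal interpretation.

There is a sharp computational contrast. Whether a winning DAG is guaranteed to be a perfect map can be decided in polynomial time. Whether one specified adjacency or ancestral relation is guaranteed is coNP-hard.

The results are asymptotic and assume acyclicity and marginal Faithfulness. The necessity of the conditions for winning quantifies over state counts. For a fixed choice, such as all variables binary, further DAGs may be safe as global winners, and we have not classified them. The statements about optimal DAGs do not depend on state counts.

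## A Appendix: Search

The theorems apply to any search that returns an optimal DAG, and to any subset of the measured variables, with the others treated as hidden. Compelled arcs can be found in polynomial time (Chickering, 1995), and hence so can root diamonds and Y arcs. Weak triangles need an argument, because $[G]$ may be exponentially large.

**Proposition 1.** *Whether some member of $[G]$ has a weak triangle can be decided in polynomial time.*

*Proof.* Given prescribed orientations of some edges, one can find a member having them, or determine that none exists, in polynomial time (Meek, 1995a). For each ordered triple $(a,b,c)$ of mutually adjacent vertices, seek one member for each of the following prescriptions.

1. $\mathrm{pa}(c)=\mathrm{cp}(c)$, and $\mathrm{pa}(b)$ is the set of neighbors of $b$ in $\mathrm{cp}(c)$.
2. $\mathrm{pa}(a)=\emptyset$, $\mathrm{pa}(b)=\mathrm{cp}(b)$, and $\mathrm{pa}(c)=\mathrm{cp}(c)\cup\{b\}$.

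Check Definition 2 in the members found. We show that this detects any triple that is weak in some $H\in[G]$. We use a consequence of (E1): if a directed path in one member is chordless and its first arc lies in $H$, then the whole path lies in $H$.

*Type 1.* A vertex $w\in\mathrm{pa}_H(c)\setminus\mathrm{fa}_H(b)$ is not adjacent to $b$. So both arcs of $b\to c\leftarrow w$ are compelled, and (E2) gives $\mathrm{fa}_H(b)\subsetneq\mathrm{cp}(c)$. No child of $b$ is a parent of $c$, so $\mathrm{pa}_H(b)$ is as in prescription 1. Reorienting the component of $c$ shows that the prescription is feasible.

Let $H'$ be any member satisfying it. If the triangle does not have type 1 in $H'$, then $H'$ has a directed path from $b$ to $\mathrm{cp}(c)\setminus\{b\}$. A shortest such path is chordless. Its first arc lies in $H$, because $b$ has the same parents in both DAGs. So the path lies in $H$, contradicting type 1.

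*Type 2.* Any other parent of $b$ is nonadjacent to $a$, so $\{a\}\subsetneq\mathrm{cp}(b)$. By (E2), $\mathrm{cp}(b)\subseteq\mathrm{cp}(c)$, and the component of $a$ contains neither $b$ nor $c$. Prescription 2 is feasible: begin the respective components with $a$, $b$ and $c$, placing $c$ second if it shares a component with $b$.

Let $H'$ be any member satisfying it. Only the ancestor condition of type 2 could fail in $H'$. If it does, take a directed path from $a$ to $c$ whose second vertex is neither $b$ nor $c$. Stop it just before it first meets $\{b,c\}$. The result avoids $b$ and ends in $\mathrm{cp}(c)\setminus\{a,b\}$. A shortest directed path from $a$ with these two properties is chordless. Its first arc lies in $H$, because $a$ has no parent there. So the path lies in $H$, contradicting type 2. □

## B Appendix: Scoring measure

If $v$ has $r_v$ states, a DAG with complete tables has
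$$\sum_v (r_v-1)\prod_{u\in\mathrm{pa}(v)}r_u \tag{1}$$
parameters. We use three published facts.

1. Equivalent DAGs have the same number of parameters. If $I(G)\subsetneq I(H)$, then $H$ has fewer parameters than $G$ (Chickering, 1995, 2002).
2. For strictly positive $P$, the BDe score with fixed positive priors is consistent. With probability tending to 1, every highest scoring DAG represents $P$ and has the fewest parameters among those that do (Haughton, 1988; Chickering, 2002).
3. If $I(P)$ has the composition property, then with probability tending to 1, GES with this score returns an optimal DAG (Chickering & Meek, 2002, Theorem 4).

The composition property holds in both contexts, because it holds for d-separation. Facts 1–3 give the assertions of Section 2.4 and the limits in Theorems 1 and 2. Fact 2 also shows that in each of our counterexamples, the misleading class has the highest score with probability tending to 1.
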